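\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An elementary proof of the Bray--Dean formula for the critical
points of Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Bray--Dean formula for the exponential growth rate of the
mean number of critical points of given energy and index, for a smooth
isotropic Gaussian field whose correlator is admissible in every
dimension. The proof uses the Kac--Rice formula, the min--max principle
and a union bound, and assumes no result from random matrix theory. It
covers all energies when the numbers of stable and unstable directions
both diverge. When one of them stays bounded it covers the energies up to
the threshold beyond which the formula is known to fail.
\end{abstract}
\maketitle

A random function of many variables can have exponentially many critical
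points. How they divide into minima, saddles and maxima at each height is
a basic question for glasses, cosmological landscapes and nonconvex
optimization. For isotropic Gaussian fields in $N$ dimensions, Fyodorov
\cite{F} found their mean total number, and Bray and Dean \cite{BD}
resolved it by energy and index through the saddle point of a Coulomb gas
functional integral (see also \cite{FW}). The shortest rigorous route to
their formula that we know of has two stages. First, the joint eigenvalue
density of the Gaussian Orthogonal Ensemble (GOE), normalized by
Selberg's integral, turns the count into an average over one ordered
eigenvalue. This is due to Auffinger, Ben Arous and \v{C}ern\'y on the
sphere \cite{ABC}, and appears for flat space in \cite{CS,AD1}. Second,
that average is evaluated by large deviation theory. An index
proportional to $N$ is treated \cite{AB,AZ} with the Ben Arous--Guionnet
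theorem on the spectral measure \cite{BG}. A fixed index is treated
\cite{ABC,AD2} with a further theorem on the extreme eigenvalues
\cite{BDG,ABC}. In this Letter we give a proof that needs none of these
tools. We compare the field with a random quadratic form on a sphere,
which has exactly two critical points of each index. We then show that a
critical value of this form can move a finite distance only if many
independent variables are atypical at once, unless it is one of the few
extreme values and moves outwards.

Let $\phi$ be a centered Gaussian field on $\mathbb{R}^N$ with
\begin{equation}
\langle\phi({\bf x})\phi({\bf y})\rangle
=Nf\left(\frac{|{\bf x}-{\bf y}|^2}{2N}\right).
\label{cov}
\end{equation}
Here $f$ is a fixed smooth function on $[0,\infty)$ for which
Eq.~(\ref{cov}) is a covariance for every $N$, with $f_0=f(0)>0$,
$f_1=f'(0)<0$ and $f_2=f''(0)>0$. We put
\begin{equation}
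Q=\frac{f_0}{f_2}-\frac{f_1^2}{f_2^2},\quad
P=\frac{f_0}{f_2}+\frac{f_1^2}{f_2^2},\quad
\epsilon_c=\frac{f_2^{3/2}P}{f_1}<0 .
\end{equation}
Our $Q$ is the $Q^*$ of \cite{BD}. The index ${\cal I}(H)$ of a symmetric
matrix $H$ counts its negative eigenvalues. In a region of volume
$V=L^N$, with $L$ fixed, let ${\cal N}_k(B)$ be the number of critical
points whose Hessian has index exactly $k$ and whose energy $\phi/N$ lies
in the Borel set $B$. In all limits $N\to\infty$ and
$k/N\to\alpha\in[0,1]$, and $x_\alpha\in[-2,2]$ is defined by
\begin{equation}
\frac{1}{2\pi}\int_{x_\alpha}^2dx\,\sqrt{4-x^2}=\alpha .
\label{quantile}
\end{equation}

Our one outside tool is the Kac--Rice formula (\cite{AT}, Chaps.~11
and 12), in the following form. Let $F$ be a centered Gaussian field with
smooth covariance on $\mathbb{R}^N$ or on the unit sphere $S^N$. Suppose
that at each point the gradient $\nabla F$ and the Hessian entries
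$H_{ij}$, $i\le j$, are jointly nondegenerate. Then the mean number per
unit volume of critical points of index $k$ with value in a Borel set $A$
is
\begin{equation}
p_{\nabla F}(0)\,\big\langle|\det H|\,
\one\{{\cal I}(H)=k,\,F\in A\}\,\big|\,\nabla F=0\big\rangle ,
\label{KR}
\end{equation}
where $p_{\nabla F}$ is the probability density of the gradient.

We apply this first to $\phi$. Differentiating Eq.~(\ref{cov}) shows
that, at a given point, $\nabla\phi$ is independent of $(\phi,H)$ and has
independent components of variance $|f_1|$, while
\begin{gather}
\langle\phi^2\rangle=Nf_0,\qquad
\langle\phi H_{ij}\rangle=f_1\delta_{ij},\nonumber\\
\langle H_{ij}H_{lm}\rangle=\frac{f_2}{N}
(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}).
\label{corr}
\end{gather}
The Cauchy--Schwarz inequality for $\phi$ and ${\rm Tr}\,H$ gives
$f_1^2\le(1+2/N)f_0f_2$ for every $N$, so $Q\ge0$. Separating a scalar
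shift as in \cite{F}, we reproduce the covariances (\ref{corr}) by
writing
\begin{equation}
H=\sqrt{f_2}\,(X-G),\quad \frac{\phi}{N}=cX+Y,\quad
c=\frac{f_1}{\sqrt{f_2}} .
\end{equation}
Here $X$, $Y$ and $G$ are independent centered Gaussians. The scalars $X$
and $Y$ have variances $1/N$ and $f_2Q/N$, and the symmetric $N\times N$
matrix $G$ has independent entries $G_{ij}$, $i\le j$, of variance
$(1+\delta_{ij})/N$. With
\begin{equation}
D_k(x)=\big\langle|\det(x-G)|\,\one\{{\cal I}(x-G)=k\}\big\rangle ,
\end{equation}
Eq.~(\ref{KR}) becomes
\begin{multline}
\langle{\cal N}_k(B)\rangle
=V\left(\frac{f_2}{2\pi|f_1|}\right)^{N/2}\sqrt{\frac{N}{2\pi}}\\
\times\int dx\,e^{-Nx^2/2}D_k(x)\Pr(cx+Y\in B).
\label{flat}
\end{multline}

There is no need to calculate $D_k$, because it also governs a landscape
whose critical points are known. Border $G$ to form
\begin{equation}
M=\begin{pmatrix}a&{\bf b}^T\\ {\bf b}&G\end{pmatrix},
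\label{M}
\end{equation}
where $a$ and the $b_i$ are further independent centered Gaussians, of
variances $2/N$ and $1/N$. The density of $M$ is proportional to
$\exp(-N{\rm Tr}\,M^2/4)$, so it is rotation invariant, and the
eigenvalues $\mu_0>\dots>\mu_N$ are almost surely distinct. Take
$F({\bf u})=-\frac12{\bf u}^TM{\bf u}$ on $S^N$. Near the pole,
\begin{multline}
F\big(\sqrt{1-|{\bf w}|^2},{\bf w}\big)=-\frac a2-{\bf b}\cdot{\bf w}\\
+\frac12{\bf w}^T(a-G){\bf w}+O(|{\bf w}|^3).
\end{multline}
Thus the value $-a/2$ and the Hessian $a-G$ are independent of the
gradient $-{\bf b}$. The critical points of $F$ are the unit eigenvectors
of $M$. The same expansion in an eigenbasis shows that the two belonging
to $\mu_k$ have value $-\mu_k/2$ and Hessian eigenvalues $\mu_k-\mu_j$,
$j\ne k$, hence index $k$. So Eq.~(\ref{KR}) and rotation invariance
give, for every Borel set $A$,
\begin{multline}
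2\Pr(\mu_k\in A)=|S^N|\left(\frac{N}{2\pi}\right)^{N/2}
\sqrt{\frac{N}{4\pi}}\\
\times\int_Adx\,e^{-Nx^2/4}D_k(x).
\label{round}
\end{multline}
Eliminating $D_k(x)\,dx$ between Eqs.~(\ref{flat}) and (\ref{round}), we
obtain
\begin{equation}
\langle{\cal N}_k(B)\rangle=K_N\big\langle e^{-N\mu_k^2/4}\,
\one\{c\mu_k+Y\in B\}\big\rangle ,
\label{exact}
\end{equation}
where $Y$ is independent of $\mu_k$ and
\begin{equation}
K_N=\frac{2\sqrt2\,V}{|S^N|}\left(\frac{f_2}{N|f_1|}\right)^{N/2}.
\end{equation}
By Stirling's formula the area of the sphere is
$|S^N|=(2\pi e/N)^{N/2}e^{o(N)}$, so
\begin{equation}
\frac1N\ln K_N\to\Sigma_0=\frac12\ln\frac{f_2L^2}{2\pi e|f_1|}.
\label{Sigma0}
\end{equation}

It remains to locate $\mu_k$. Call a quantity \emph{negligible} if it is
$O(e^{-CN})$ for every constant $C$. We shall show that, for each
$\eta>0$,
\begin{itemize}
\item[(a)] $\Pr(|\mu_k-x_\alpha|>\eta)\to0$;
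\item[(b)] $\Pr(\mu_k>x_\alpha+\eta)$ is negligible if $k\to\infty$, and
$\Pr(\mu_k<x_\alpha-\eta)$ is negligible if $N-k\to\infty$.
\end{itemize}

Following Trotter \cite{T} (see also \cite{DE}), rotate the last $N$
coordinates in Eq.~(\ref{M}) so that ${\bf b}$ becomes
$(|{\bf b}|,0,\dots,0)^T$. Given $a$ and ${\bf b}$, the rotated block
still has the law of $G$. We can therefore repeat the operation inside
that block, which leaves the first row unchanged, and so on. After
reversing the order of the coordinates we reach a symmetric tridiagonal
matrix $T=(T_{ij})_{0\le i,j\le N}$ with the eigenvalues of $M$. Its
$2N+1$ entries $T_{jj}$ and $T_{j-1,j}$ are independent. The $T_{jj}$ are
centered Gaussians of variance $2/N$, and $T_{j-1,j}=\chi_j/\sqrt N$,
where $\chi_j$ is the length of a standard Gaussian vector in
$\mathbb{R}^j$.

Let $J$ be the nonrandom symmetric tridiagonal matrix with $J_{jj}=0$ and
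$J_{j-1,j}=\sqrt{j/N}$. Its row sums are at most $2$, so its eigenvalues
$z_0\ge\dots\ge z_N$ lie in $[-2,2]$. The entry $(J^p)_{jj}$ is a sum
over closed nearest-neighbor walks of $p$ steps from $j$. If $p$ is fixed
and $j/N\to t\in(0,1)$, there are eventually
$\pi^{-1}\int_0^\pi(2\cos\theta)^pd\theta$ such walks, and the weight of
each step tends to $\sqrt t$. By bounded convergence,
\begin{equation}
\frac{1}{N+1}\sum_{j=0}^Nz_j^p\to
\int_0^1dt\int_0^\pi\frac{d\theta}{\pi}\,(2\sqrt t\cos\theta)^p .
\end{equation}
The point with polar coordinates $(2\sqrt t,\theta)$ is uniform on a
half-disc of radius $2$, so its abscissa has density $\sqrt{4-x^2}/2\pi$.
Polynomials are dense in $C[-2,2]$, so this is the limiting distribution
of the $z_j$. Since the density is positive on $(-2,2)$ and no $z_j$ lies
outside $[-2,2]$,
\begin{equation}
z_k\to x_\alpha\quad\text{whenever}\quad k/N\to\alpha\in[0,1].
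\label{z}
\end{equation}

Fix $\delta>0$, and call an entry $T_{ij}$, $i\le j$, a \emph{defect} if
$|T_{ij}-J_{ij}|>\delta$. Each entry is a defect with probability at most
$2e^{-N\delta^2/4}$. On the diagonal this is the Gaussian tail bound. Off
the diagonal, apply Markov's inequality to $\exp[(1-r^{-2})\chi_j^2/2]$,
whose mean is $r^j$. It bounds $\Pr(\chi_j\ge r\sqrt j)$ for $r>1$, and
$\Pr(\chi_j\le r\sqrt j)$ for $0<r<1$, by
$r^je^{-j(r^2-1)/2}\le e^{-j(r-1)^2/2}$, and we take
$|r-1|=\delta\sqrt{N/j}$. Independence and a union bound now give, for
every integer $m\ge0$,
\begin{equation}
\Pr(\text{more than $m$ defects})\le
\big(6Ne^{-N\delta^2/4}\big)^{m+1}.
\label{defects}
\end{equation}
On the other hand, when there are at most $m$ defects,
\begin{equation}
\begin{aligned}
\mu_k&\le z_{k-m}+3\delta&&\text{if }m\le k,\\
\mu_k&\ge z_{k+m}-3\delta&&\text{if }m\le N-k .
\end{aligned}
\label{minmax}
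\end{equation}
To see this, require a unit vector ${\bf u}$ to satisfy $u_i=0$ for each
defect $T_{ij}$, and to be orthogonal to the top $k-m$ eigenvectors of
$J$. The first conditions remove the defects from
${\bf u}^T(T-J){\bf u}$. What remains is a tridiagonal form with entries
of modulus at most $\delta$, and so is at most $3\delta$. The second
conditions give ${\bf u}^TJ{\bf u}\le z_{k-m}$. We have imposed at most
$k$ linear conditions, so the min--max principle yields the first line of
Eq.~(\ref{minmax}). The second line is the first applied to $-T$ and
$-J$.

Now take $\delta=\eta/4$. Equations (\ref{z})--(\ref{minmax}) with $m=0$
prove (a). If $k\to\infty$ we may use any fixed $m$, and still
$z_{k-m}\to x_\alpha$. Hence
\begin{equation}
\limsup\frac1N\ln\Pr(\mu_k>x_\alpha+\eta)\le-\frac{(m+1)\delta^2}{4}
\end{equation}
for every $m$. This is the first half of (b), and the second half follows
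in the same way.

These two facts determine the averages we need. Let $\psi\le0$ be a
concave quadratic with its maximum at $x^*$. Then
\begin{equation}
\frac1N\ln\big\langle e^{N\psi(\mu_k)}\big\rangle\to\psi(x_\alpha),
\label{laplace}
\end{equation}
provided that $k\to\infty$ if $x^*>2$, and $N-k\to\infty$ if $x^*<-2$.
Indeed, by (a) the event $|\mu_k-x_\alpha|\le\eta$ contributes
$\exp\{N[\psi(x_\alpha)+O(\eta)]+o(N)\}$. By (b) the event
$\mu_k>x_\alpha+\eta$ contributes negligibly if $k\to\infty$. If $k$ does
not tend to infinity, then $\alpha=0$ and $x_\alpha=2\ge x^*$, so $\psi$
decreases beyond $x_\alpha$ and this event contributes at most
$e^{N\psi(x_\alpha)}$. The event $\mu_k<x_\alpha-\eta$ is handled
symmetrically, and letting $\eta\to0$ proves Eq.~(\ref{laplace}).

For $B=\mathbb{R}$, Eq.~(\ref{exact}) is $K_N$ times such an average,
with $\psi(x)=-x^2/4$ and $x^*=0$. When $Q>0$ we can also integrate over
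$Y$ to get $\langle{\cal N}_k(B)\rangle=\int_Bd\epsilon\,n_k(\epsilon)$,
with the continuous density
\begin{align}
n_k(\epsilon)&=K_N\sqrt{\frac{N}{2\pi f_2Q}}\,
\big\langle e^{N\psi_\epsilon(\mu_k)}\big\rangle,\\
\psi_\epsilon(x)&=-\frac{x^2}{4}-\frac{(\epsilon-cx)^2}{2f_2Q}.
\end{align}
Since $f_2Q+2c^2=f_2P$, the maximum of $\psi_\epsilon$ is at
$x^*=2\epsilon/\epsilon_c$. Applying Eqs.~(\ref{Sigma0}) and
(\ref{laplace}), and expanding the square, we have proved the formula of
Bray and Dean.

\medskip\noindent
{\bf Theorem.} {\it Let $f$ satisfy the assumptions stated after
Eq.~(\ref{cov}), let $k/N\to\alpha\in[0,1]$, and put
$\bar\lambda=\sqrt{f_2}\,x_\alpha$. Then
\begin{equation}
\frac1N\ln\langle{\cal N}_k(\mathbb{R})\rangle\to
\Sigma(\alpha)=\Sigma_0-\frac{\bar\lambda^2}{4f_2}.
\label{Salpha}
\end{equation}
If $Q>0$, then $N^{-1}\ln n_k(\epsilon)$ converges to
\begin{multline}
\Sigma(\alpha,\epsilon)=\frac12\ln\frac{f_2L^2}{2\pi e|f_1|}\\
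-\frac{1}{2f_2Q}\left[\epsilon^2-2\frac{f_1}{f_2}\bar\lambda\epsilon
+\frac P2\bar\lambda^2\right]
\label{main}
\end{multline}
for every real $\epsilon$, provided that $k\to\infty$ if
$\epsilon<\epsilon_c$, and $N-k\to\infty$ if $\epsilon>-\epsilon_c$.}
\medskip

The provisos are automatic for $0<\alpha<1$. They cannot be dropped at
the endpoints. For fixed $k$ it is known (\cite{ABC}, Theorem A.9) that
moving $\mu_k$ to $2+u$ costs only a factor $\exp[-N\,O(u^{3/2})]$,
whereas for $\epsilon<\epsilon_c$ the function $\psi_\epsilon$ gains an
amount linear in $u$. The complexity then exceeds (\ref{main}) and
depends on $k$; see \cite{AD2}. This remark plays no part in the proof.

The picture of the landscape drawn in \cite{BD} can now be read off. For
$Q>0$ and fixed $\alpha$, the complexity is largest at
$\epsilon=f_1\bar\lambda/f_2$. For a fixed energy with
$|\epsilon|\le|\epsilon_c|$ it is largest at $x_\alpha=x^*$, that is at
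$\bar\lambda=2f_1\epsilon/(f_2P)$, and
\begin{equation}
\frac1N\ln\sum_{k=0}^Nn_k(\epsilon)\to
\Sigma_0-\frac{\epsilon^2}{2f_2P}.
\end{equation}
Here the upper bound follows from
$\max\psi_\epsilon=-\epsilon^2/(2f_2P)$, and the lower bound from a
single term with $x_\alpha=x^*$. For $\epsilon\le\epsilon_c$ the maximum
of $\Sigma(\alpha,\epsilon)$ stays at $\alpha=0$. Equation (\ref{Salpha})
applies to true minima, $k=0$, and gives $\Sigma_{\rm min}=\Sigma_0-1$.
By Markov's inequality, the probability that the region contains any
minimum is therefore exponentially small when
$L^2<2\pi e^3|f_1|/f_2$.

The case $Q=0$, which includes $f(x)=e^{-x/l^2}$, needs no further
estimate. Now $Y=0$, and the energy in Eq.~(\ref{exact}) is $c\mu_k$,
with $c<0$. Put $\epsilon_\alpha=cx_\alpha=f_1\bar\lambda/f_2$. By (a)
and Eq.~(\ref{Salpha}),
$N^{-1}\ln\langle{\cal N}_k(B)\rangle\to\Sigma(\alpha)$ for every open
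interval $B$ containing $\epsilon_\alpha$. By (b), the mean number with
energy below $\epsilon_\alpha-\eta$ is negligible if $k\to\infty$, and
the mean number with energy above $\epsilon_\alpha+\eta$ is negligible if
$N-k\to\infty$. Under these conditions the complexity is $\Sigma(\alpha)$
on the curve $\epsilon=\epsilon_\alpha$ and $-\infty$ off it. This is the
limit of the expression
$\Sigma(\alpha)-N(\epsilon-\epsilon_\alpha)^2/(4f_0)$ given in \cite{BD}.

We do not claim the coefficient of the divergent term in that expression,
or the $O(1/N)$ fluctuations inferred from it. In fact the coefficient
cannot be exact at all energies. Take $0<\alpha<1$ and $x>1$. With
probability $\exp[-\alpha N^2x^2/4+o(N^2)]$, the first $k+1$ diagonal
entries of $T$ lie in $[x,x+1]$ and all other entries are within $1$ of
those of $J$. This forces $|\mu_k-x|\le5$. Since $f_0=c^2$, the
expression would assign the corresponding energies a weight
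$\exp[-N^2(x+O(1))^2/4]$, which is far too small when $x$ is large.

Several ingredients of the proof come from earlier work. Equation
(\ref{exact}) is the identity of \cite{CS,AD1}. The link between GOE
eigenvalues and the critical points of a quadratic form serves as a
consistency check in Remark 2.3 of \cite{ABC}, and Nicolaescu \cite{N}
applied the Kac--Rice formula to this form to evaluate Mehta's integral.
Deriving the semicircle law from $J$ is Trotter's idea \cite{T}. The case
$m=0$ of Eqs.~(\ref{defects}) and (\ref{minmax}) is essentially the
estimate of Dette and Imhof \cite{DI}, and separating a few large entries
from the rest of a random matrix is a familiar device \cite{BC}. Our
contribution is the observation that allowing an arbitrary fixed number
of defects is enough to replace both large deviation theorems in this
problem. Those theorems determine the precise cost of deforming the
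spectrum. The weight in Eq.~(\ref{exact}) is only exponential in $N$, so
it is enough to know that each deformation the weight favors costs more
than any exponential.

To conclude, the Bray--Dean complexity follows, in the range stated in
the Theorem, from two applications of the Kac--Rice formula and a count
of defects in a tridiagonal matrix. The joint law of the eigenvalues,
Selberg's integral and the logarithmic potential of the semicircle do not
appear, and one argument treats minima, maxima and saddles.

\end{document}
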